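# A short proof of the strong consistency of a least squares regression estimate for latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function between two real latent variables is to be estimated from a sample of the manifest variables of a common factor analysis model. For this problem Kohler, Müller and Walk introduced a trigonometric least squares estimate and showed its strong consistency in the subgaussian case, without any smoothness condition. A short, self-contained proof of their theorem is given, for the same estimate with the same parameters. It uses the fact that the least squares criterion is exactly a linear combination of values of two univariate Fourier transforms. The proof also shows that finitely many moments suffice in place of subgaussianity.

*Key words and phrases:* Empirical characteristic function, factor analysis, Kotlarski's identity, latent variables, least squares, strong consistency.

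*AMS classification:* Primary 62G08; secondary 62G20.

## 1 Introduction

Let $Z_1$ and $Z_2$ be real random variables, the second one square integrable. The regression function $m(x)=\mathbf E\{Z_2\mid Z_1=x\}$ gives the best prediction of $Z_2$ from $Z_1$ in mean square. The price for predicting with another function $f$ is its $L_2$ error

$$\|f-m\|^2=\int|f(x)-m(x)|^2\,\mathbf P_{Z_1}(dx).$$

If a sample of $(Z_1,Z_2)$ is available, this error can be driven to zero without any knowledge of $m$. This goes back to Stone (1977); see Györfi et al. (2002) for a systematic account.

In a common factor analysis model the pair $(Z_1,Z_2)$ is latent. One observes only vectors $X$ and $Y$ with components

$$X^{(k)}=a_kZ_1+\epsilon_k\quad(k=1,\dots,d),\qquad Y^{(k)}=b_kZ_2+\delta_k\quad(k=1,\dots,l).\tag{1}$$

Here $a_1=b_1=1$, while the other coefficients and the error distributions are unknown. Kelava et al. (2012) estimated $m$ consistently in this model, given a bound on its Lipschitz constant. Kohler, Müller and Walk (2014), cited below as KMW, removed all smoothness conditions. They construct an artificial sample of $(Z_1,Z_2)$ by matching empirical characteristic functions, and they fit a trigonometric polynomial to it. Their Theorem 1 states that this estimate is strongly consistent if all variables are subgaussian.

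The purpose of this paper is to give a simpler proof of that theorem. KMW estimate the joint characteristic function of $(Z_1,Z_2)$. To make use of it they approximate the loss $|f(z_1)-z_2|^2$ by bivariate trigonometric polynomials, which calls for truncations, Jackson's theorem and a long error decomposition. This approximation can be avoided. The term $z_2^2$ does not affect the minimization, and for a trigonometric polynomial $f$ the mean of $f(Z_1)^2-2Z_2f(Z_1)$ is a finite linear combination of values of

$$p(u)=\mathbf E\{e^{iuZ_1}\}\qquad\text{and}\qquad q(u)=\mathbf E\{Z_2e^{iuZ_1}\}.\tag{2}$$

It is therefore enough to show that the artificial sample reproduces these two functions of one variable. This follows from the matching criterion and the quotient rule.

Several ingredients come from earlier work. The recovery of $p$ from two noisy measurements is due to Kotlarski (1967) and was used for estimation by Li and Vuong (1998). Schennach (2004a, 2004b) based explicit errors-in-variables estimates on the transforms (2), and we apply this idea to the implicitly defined estimate of KMW. A form of Kotlarski's identity without denominators, close to (12) below, appears in Kato, Sasaki and Ura (2018). The factorization (9) is from Kelava et al. (2012). From KMW we keep the grid argument for empirical characteristic functions, the argument that the degree of the estimate tends to infinity, and the comparison of the artificial sample with the true one. All of these steps are proved here.

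References to KMW are to the preprint of May 13, 2014. Consistency in linear latent variable models is also the subject of the thesis of Müller (2018), which we know only from its abstract.

### 1.1 Notation

The imaginary unit is $i$. We write $\|\cdot\|$ for the norm of $L_2(\mathbf P_{Z_1})$ and $|w|_1$ for the sum of the moduli of the components of $w\in\mathbb C^3$. A real random variable $W$ is subgaussian if $\mathbf E\exp(cW^2)<\infty$ for some $c>0$. We put

$$r_n=\frac{\log^2 n}{\sqrt n}.$$

Bounds of the form $O(\cdot)$ hold for all large $n$. The constant and the threshold may depend on the realization of the infinite sample, but not on the arguments $u,v$.

### 1.2 Outline

Section 2 recalls the estimate and states the theorem. Section 3 contains its proof.

## 2 Definition of the estimate

The conditions of KMW on the model (1) are as follows.

- **A1)** $\min\{d,l\}\ge3$.
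- **A2)** No coefficient $a_k$ or $b_k$ is zero.
- **A3)** $0<\mathbf EZ_1^2<\infty$ and $0<\mathbf EZ_2^2<\infty$.
- **A4)** All errors $\epsilon_k$ and $\delta_k$ have mean zero.
- **A5)** The pair $(Z_1,Z_2)$ and the $d+l$ errors are mutually independent.
- **A6)** The characteristic function of $(X,Y)$ has no zero.

Let $(Z_{1,j},Z_{2,j},\epsilon_{1,j},\dots,\delta_{l,j})$, $j=1,2,\dots$, be independent copies of $(Z_1,Z_2,\epsilon_1,\dots,\delta_l)$, and define $(X_j,Y_j)$ from them by (1). The data are $(X_1,Y_1),\dots,(X_n,Y_n)$. Put

$$\hat a_2=\frac{\sum_{j=1}^nX_j^{(2)}X_j^{(3)}}{\sum_{j=1}^nX_j^{(1)}X_j^{(3)}},\qquad \hat b_2=\frac{\sum_{j=1}^nY_j^{(2)}Y_j^{(3)}}{\sum_{j=1}^nY_j^{(1)}Y_j^{(3)}}$$

and

$$\Psi_n(u,v)=\frac1n\sum_{j=1}^n\big(1,X_j^{(2)},Y_j^{(2)}\big)\,e^{i(uX_j^{(1)}+vY_j^{(1)})}\in\mathbb C^3.$$

The first component $\Psi_n^{(1)}$ is the empirical characteristic function of $(X^{(1)},Y^{(1)})$. Let $\hat K_n$ be the largest integer $K\in[1,n^{1/11}]$ such that

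$$|\Psi_n^{(1)}(u,v)|\ge\frac1{\log n}\qquad\text{whenever }|u|,|v|\le\pi\sqrt K.\tag{3}$$

If there is no such $K$, or if one of the denominators above is zero, the estimate may be defined arbitrarily. We shall see that almost surely this happens only finitely often. Set

$$I_n=\Big[-\pi\sqrt{\hat K_n},\ \pi\sqrt{\hat K_n}\Big],\qquad \omega_n=\frac{\pi}{2\sqrt{\hat K_n}},\qquad\beta_n=n^{1/11}.$$

For a candidate $z=(z_{1,j},z_{2,j})_{j=1}^n\in\mathbb R^{2n}$ for the latent sample, define

$$\begin{aligned}\Phi_{n,z}(u,v)={}&\Big(\frac1n\sum_{j=1}^n\big(1,\hat a_2z_{1,j},\hat b_2z_{2,j}\big)\,e^{i(uz_{1,j}+vz_{2,j})}\Big)\\&\cdot\Big(\frac1n\sum_{j=1}^ne^{iu(X_j^{(1)}-z_{1,j})}\Big)\cdot\Big(\frac1n\sum_{j=1}^ne^{iv(Y_j^{(1)}-z_{2,j})}\Big)\end{aligned}$$

and

$$T_n(z)=\sup_{u,v\in I_n}\big|\Psi_n(u,v)-\Phi_{n,z}(u,v)\big|_1.$$

This is criterion (7) of KMW, with the derivatives written out, their common factor $i$ dropped, and $u=\omega_nu_1$, $v=\omega_nv_1$.

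Call $z$ *admissible* if $\frac1n\sum_{j=1}^nz_{2,j}^8\le\sqrt{\hat K_n}$. The artificial sample is any admissible $\hat z$ with

$$T_n(\hat z)\le T_n(z)+n^{-1/2}\qquad\text{for all admissible }z.\tag{4}$$

Every exact minimizer, as used by KMW, satisfies (4). The tolerance only serves to guarantee that $\hat z$ exists.

Finally, let $\mathcal F_n$ consist of the functions

$$f(x)=\sum_{k=0}^{\hat K_n}\big(\alpha_k\cos(k\omega_nx)+\gamma_k\sin(k\omega_nx)\big),\qquad\alpha_k,\gamma_k\in[-\beta_n,\beta_n].$$

The estimate $m_n$ is any minimizer of $\frac1n\sum_{j=1}^n|\hat z_{2,j}-f(\hat z_{1,j})|^2$ over $f\in\mathcal F_n$.

**Theorem 1.** *Let the model (1) satisfy A1)–A6). Suppose that the latent variables and the errors are subgaussian or, more generally, that*

$$\mathbf EZ_1^4<\infty,\qquad\mathbf EZ_2^8<\infty,\qquad\text{and all errors are square integrable.}\tag{5}$$

*Then*

$$\lim_{n\to\infty}\int|m_n(x)-m(x)|^2\,\mathbf P_{Z_1}(dx)=0\qquad\text{almost surely.}$$

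**Remark 1.** The subgaussian case is Theorem 1 of KMW. In their Remark 3 they ask whether weaker moment conditions suffice, and (5) answers this in the affirmative. The eighth moment is needed only to make the true latent sample admissible, and fourth moments are needed only for the rates of $\hat a_2$ and $\hat b_2$.

**Remark 2.** The bivariate approximation in KMW requires the characteristic function up to an error $o(\hat K_n^{-3}\beta_n^{-2})$, which in the worst case is $o(n^{-5/11})$. Here $o(n^{-4/11})$ is enough. This leaves room for the factor $\sqrt{\hat K_n}$ that comes from integrating over $I_n$. That factor appears to be missing from the last display in the proof of Lemma 4 of the preprint.

## 3 Proofs

The counterparts of (2) for the artificial sample are

$$\hat p(u)=\frac1n\sum_{j=1}^ne^{iu\hat z_{1,j}}\qquad\text{and}\qquad\hat q(u)=\frac1n\sum_{j=1}^n\hat z_{2,j}\,e^{iu\hat z_{1,j}}.$$

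We measure their error by

$$\Delta_n=\sup_{u\in I_n}\big(|\hat p(u)-p(u)|+|\hat q(u)-q(u)|\big).$$

The first lemma is deterministic.

**Lemma 1.** *For every realization with $\hat K_n\to\infty$ and $n^{4/11}\Delta_n\to0$ we have $\|m_n-m\|\to0$.*

**Proof.** For $f\in\mathcal F_n$ let

$$R(f)=\mathbf E\{f(Z_1)^2-2Z_2f(Z_1)\},\qquad R_n(f)=\frac1n\sum_{j=1}^n\big(f(\hat z_{1,j})^2-2\hat z_{2,j}f(\hat z_{1,j})\big).$$

Then $R(f)=\|f-m\|^2-\|m\|^2$, and $m_n$ minimizes $R_n$ over $\mathcal F_n$. Write $f(x)=\sum_{|k|\le\hat K_n}c_ke^{ik\omega_nx}$, where $\sum_k|c_k|\le2(\hat K_n+1)\beta_n\le4n^{2/11}$. Expanding gives

$$R_n(f)-R(f)=\sum_{k,s}c_kc_s\,(\hat p-p)\big((k+s)\omega_n\big)-2\sum_kc_k\,(\hat q-q)(k\omega_n).$$

All arguments lie in $I_n$, because $2\hat K_n\omega_n=\pi\sqrt{\hat K_n}$. Hence $|R_n-R|\le24n^{4/11}\Delta_n$ on $\mathcal F_n$, and so

$$\|m_n-m\|^2\le\inf_{f\in\mathcal F_n}\|f-m\|^2+48\,n^{4/11}\Delta_n.\tag{6}$$

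It remains to show that the infimum tends to zero. The finite sums

$$g(x)=\sum_{s=1}^S\big(\alpha_s\cos(t_sx)+\gamma_s\sin(t_sx)\big),\qquad t_s\ge0,\quad\alpha_s,\gamma_s\in\mathbb R,$$

are dense in $L_2(\mathbf P_{Z_1})$. Indeed, if $w$ is orthogonal to all of them, then the finite signed measure $w\,d\mathbf P_{Z_1}$ has Fourier transform zero, so $w=0$ almost everywhere.

Given such a sum $g$, form $g_n$ by rounding each $t_s$ down to a multiple of $\omega_n$. Since $\hat K_n\omega_n\to\infty$ and $\beta_n\to\infty$, we have $g_n\in\mathcal F_n$ for large $n$. Since $\omega_n\to0$, the uniformly bounded functions $g_n$ converge to $g$ pointwise, and hence in $L_2(\mathbf P_{Z_1})$. The upper limit of the infimum in (6) is therefore at most $\|g-m\|^2$, which can be made arbitrarily small. □

**Lemma 2.** *Under the assumptions of Theorem 1, almost surely $\hat K_n\to\infty$ and $\Delta_n=O(n^{-5/11}\log^5n)$.*

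The proof of Lemma 2 needs one auxiliary result, a uniform law of large numbers of a standard kind.

**Lemma 3.** *Let $W,U,V$ be square integrable real random variables, and let $(W_j,U_j,V_j)$, $j\ge1$, be independent copies of $(W,U,V)$. Then almost surely*

$$\sup_{|u|,|v|\le n}\Big|\frac1n\sum_{j=1}^nW_je^{i(uU_j+vV_j)}-\mathbf E\{We^{i(uU+vV)}\}\Big|=O(r_n).$$

**Proof.** Both partial derivatives of the difference are bounded by

$$\frac1n\sum_{j=1}^n|W_j|(|U_j|+|V_j|)+\mathbf E\{|W|(|U|+|V|)\},$$

which is almost surely $O(1)$ by the strong law of large numbers. At the cost of an error $O(1/n)$, we may thus restrict $(u,v)$ to the $(2n^2+1)^2$ points of the square whose coordinates are multiples of $1/n$.

We may also replace $W$ by $W\mathbb 1_{\{|W|\le\sqrt n\}}$, and each $W_j$ likewise. This changes the expectation by at most $\mathbf EW^2/\sqrt n$. Almost surely it leaves the sum unchanged for large $n$. Indeed, $\sum_{j\ge1}\mathbf P\{W_j^2>j\}\le\mathbf EW^2<\infty$, so only finitely many $j$ have $|W_j|>\sqrt j$, and hence $\max_{j\le n}|W_j|\le\sqrt n$ eventually.

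Bernstein's inequality (see, e.g., Lemma A.2 in Györfi et al. (2002)) states that independent, identically distributed real random variables $\xi_j$ with $|\xi_j|\le M$ satisfy

$$\mathbf P\Big\{\Big|\frac1n\sum_{j=1}^n\xi_j-\mathbf E\xi_1\Big|>t\Big\}\le2\exp\Big(-\frac{nt^2}{2\mathbf E\xi_1^2+4Mt/3}\Big)\qquad(t>0).$$

Apply it to the real and imaginary parts, with $M=\sqrt n$ and $t=r_n$. The probability that the truncated difference exceeds $2r_n$ in modulus at some grid point is then at most

$$4(2n^2+1)^2\exp\Big(-\frac{\log^4n}{2\mathbf EW^2+\frac43\log^2n}\Big).$$

This is summable in $n$, and the Borel–Cantelli lemma finishes the proof. □

**Proof of Lemma 2.** We apply Lemma 3 to the following triples:

- $(W,X^{(1)},Y^{(1)})$ with $W\in\{1,X^{(2)},Y^{(2)}\}$;
- $(W,Z_1,Z_2)$ with $W\in\{1,Z_1,Z_2\}$, and $(1,\epsilon_1,\delta_1)$;
- $(X^{(k)}X^{(3)},0,0)$ and $(Y^{(k)}Y^{(3)},0,0)$ with $k\in\{1,2\}$.

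The products in the last line are square integrable by (5) and A5). Fix a realization for which these finitely many bounds hold and $\frac1n\sum_{j=1}^nZ_{2,j}^8\to\mathbf EZ_2^8$. Almost every realization qualifies, and the rest of the proof is deterministic.

*Step 1: the parameters.* For $k=1,2$ we have $\mathbf E\{X^{(k)}X^{(3)}\}=a_ka_3\mathbf EZ_1^2\ne0$, and similarly for $Y$. Hence

$$\hat a_2=a_2+O(r_n),\qquad\hat b_2=b_2+O(r_n).\tag{7}$$

With $\Psi(u,v)=\mathbf E\{(1,X^{(2)},Y^{(2)})e^{i(uX^{(1)}+vY^{(1)})}\}$ we also have

$$\Psi_n=\Psi+O(r_n)\qquad\text{on }[-n,n]^2.\tag{8}$$

By A6) and continuity, the first component of $\Psi$ is bounded away from zero on each compact set. So every fixed $K$ satisfies (3) for large $n$, which proves $\hat K_n\to\infty$.

*Step 2: comparison with the true sample.* From now on $n$ is large, so that $I_n\subseteq[-n,n]$, and all bounds are uniform in $u,v\in I_n$. The errors $\epsilon_2$ and $\delta_2$ are centered and independent of $(X^{(1)},Y^{(1)})$, so they contribute nothing to $\Psi$. Thus A5) gives

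$$\Psi(u,v)=\mathbf E\big\{(1,a_2Z_1,b_2Z_2)\,e^{i(uZ_1+vZ_2)}\big\}\cdot\mathbf Ee^{iu\epsilon_1}\cdot\mathbf Ee^{iv\delta_1}.\tag{9}$$

Let $Z=(Z_{1,j},Z_{2,j})_{j=1}^n$ be the true latent sample. By Lemma 3 and (7), each of the three factors of $\Phi_{n,Z}$ is within $O(r_n)$ of the corresponding bounded factor in (9). Together with (8) this yields $T_n(Z)=O(r_n)$. Since $\hat K_n\to\infty$, the sample $Z$ is admissible for large $n$. Hence $T_n(\hat z)=O(r_n)$ by (4), and by (8)

$$\Phi_{n,\hat z}=\Psi+O(r_n).$$

We need this only for $v=0$. With $h(u)=\mathbf Ee^{iu\epsilon_1}$ and $\hat h(u)=\frac1n\sum_{j=1}^ne^{iu(X_j^{(1)}-\hat z_{1,j})}$ it reads

$$(\hat p,\,-i\hat a_2\hat p',\,\hat b_2\hat q)\,\hat h=(p,\,-ia_2p',\,b_2q)\,h+O(r_n).$$

The functions $p,p',q,h$ are bounded and continuous, and $a_2b_2\ne0$. So (7) allows us to cancel the coefficients:

$$\hat p\hat h-ph=O(r_n),\qquad\hat p'\hat h-p'h=O(r_n),\qquad\hat q\hat h-qh=O(r_n).\tag{10}$$

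By (8) and (10), both $ph$ and $\hat p\hat h$ are within $O(r_n)$ of $\Psi_n^{(1)}(\cdot,0)$. Since $|h|\le1$ and $|\hat p|\le1$, condition (3) gives, for large $n$,

$$|p|\ge\frac1{2\log n}\qquad\text{and}\qquad|\hat h|\ge\frac1{2\log n}\qquad\text{on }I_n.\tag{11}$$

*Step 3: elimination of the error distribution.* Cross-multiplying in (10) removes $h$:

$$\begin{aligned}\hat h\,(\hat p'p-\hat pp')&=p\,(\hat p'\hat h-p'h)-p'\,(\hat p\hat h-ph)=O(r_n),\\ \hat h\,(\hat qp-\hat pq)&=p\,(\hat q\hat h-qh)-q\,(\hat p\hat h-ph)=O(r_n).\end{aligned}\tag{12}$$

The first line, (11) and the quotient rule show that $(\hat p/p)'=O(r_n\log^3n)$. We have $\hat p(0)=p(0)=1$, and $|u|\le\pi n^{1/22}$ on $I_n$. Integrating from $0$ to $u$ therefore gives

$$\frac{\hat p}{p}-1=O(n^{1/22}r_n\log^3n)=O(n^{-5/11}\log^5n).$$

Finally,

$$\hat p-p=p\Big(\frac{\hat p}p-1\Big)\qquad\text{and}\qquad\hat q-q=q\Big(\frac{\hat p}p-1\Big)+\frac{\hat qp-\hat pq}{p}.$$

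The last fraction is $O(r_n\log^2n)$ by (11) and the second line of (12). Since $p$ and $q$ are bounded, the bound on $\Delta_n$ follows. □

**Proof of Theorem 1.** By Lemma 2, almost surely $\hat K_n\to\infty$ and $n^{4/11}\Delta_n=O(n^{-1/11}\log^5n)\to0$. Lemma 1 now gives $\|m_n-m\|\to0$ almost surely. □
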